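# Static Whitelists for Sleeping Links

Claude

*Autonomous unpublished manuscript*

**Abstract** We study wireless networks with $n$ links and $k$ channels, where the channels available to a link are redrawn in every time slot, independently of the other links. Capacity maximization in this setting is measured against a central scheduler that sees all availabilities, although each link sees only its own. We ask how much this difference in information is worth when interference is given by an arbitrary edge-weighted conflict graph.

Our main result is that it is worth a factor of $\Theta(\log^2 n/\log\log n)$ in the worst case, for any number of channels. For the upper bound it suffices to give every link a fixed list of channels, of which it uses the first available one. The lower bound holds for all protocols, even those that know the network and the entire past. In $C$-independent conflict graphs the factor is $\Theta(\min\{C,\log^2 n/\log\log n\})$. If every single link has to keep its share, the factor is $\log^3 n$ up to powers of $\log\log n$.

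## 1 Introduction

A spectrum database can serve secondary users in two ways. It can collect the current state of all channels at all locations, solve a scheduling problem, and tell every user what to do. Or it can tell each user only which channels are free at its own location, and leave the decision to the user. The second option is much cheaper, but it forces users to act without knowing which of their competitors are present.

Dams, Hoefer, and Kesselheim [5] analyze the second option. Their links run sleeping-experts algorithms, which compete with the best fixed *ordering* of the channels. If availabilities are independent among links, the resulting throughput is within $O(C)$ of the central optimum, where $C$ is an independence parameter of the conflict graph. This parameter is constant under geometric path loss with uniform powers [2]. With arbitrary signal gains it can be linear in the number of links.

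The bound $O(C)$ accounts for two losses at once. The learners may settle on poor orderings, and even the best orderings may be far from a scheduler that reacts to the whole network. In this paper, we isolate the second loss. *How good are the best fixed orderings if nothing is assumed about interference?*

The two obvious constructions lose polynomial factors. One is to reserve channels for links that never conflict. In a clique of $n$ links, each available with probability $1/n$, this loses $\Omega(n)$. The other is to let links transmit in proportion to how often the optimum serves them. In a complete multipartite graph with $\sqrt n$ equal parts and availability $1/2$, this loses $\Omega(\sqrt n)$. We show that good orderings exist nevertheless, and that they can be computed by watching a central scheduler for only $k$ slots.

### 1.1 Contribution and Related Work

We use orderings of a restricted form, which we call *whitelists*. All links rank the channels in the same way, and they differ only in the channels they are permitted to use. In Section 3 we show that whitelists achieve an $O(\log^2 n/\log\log n)$-approximation in every edge-weighted conflict graph. The bound does not depend on $k$ or on the availability probabilities, and the channels of one link may be arbitrarily correlated. The proof turns any centralized approximation algorithm into a protocol without communication at this additional loss.

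We add two consequences. At the cost of another factor $O(\log n)$, the guarantee holds for each link separately. For one channel and an undirected conflict graph, the guarantee on total throughput is attained by a sequence without ordering regret.

In Section 4 we show that no protocol in which links see only their own current availabilities does better. In terms of $C$, the bound $O(C)$ of [5] is optimal among all such protocols up to $C=\Theta(\log^2 n/\log\log n)$. Beyond this point the optimal factor stops growing. We also show that the bound for individual links is tight up to a factor $O(\log\log n)$.

The loss we study is called the *strategy representability gap* by Fujii [6]. For independent types and monotone submodular welfare he shows that a $(1-1/e)$-fraction can be retained. Throughput is not monotone, since an additional transmission can destroy others. In a single collision domain, a constant loss is known from channel-aware ALOHA [13]. Distributed algorithms on random subgraphs of a known graph have recently been studied for matching, vertex cover, and dominating set [3].

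Prophet inequalities address a related question, in which one algorithm inspects the links in sequence and remembers its decisions. Göbel et al. [7] obtain ratio $O(\rho^2)$ for graphs of inductive independence number $\rho$, and $O(\rho^2\log^2 n)$ with edge weights. Rubinstein [14] obtains $O(\log n)$ for binary values under any downward-closed constraint; see [15] for recent lower bounds under such constraints. His result covers our problem on one channel, so our lower bound separates simultaneous from sequential decisions. Values on many scales cost roughly one further logarithm in [7], as they do in our bounds for individual links.

Our upper bound builds on the container method of Kleitman and Winston [10]. Combining it with random sampling is a standard tool in Ramsey theory [1, 11]. Closest to our argument is Nenadov [12], who extends this combination to sparse induced subgraphs. For one channel, an unweighted graph, and equal probabilities, an existential $O(\log^2 n)$ bound can be extracted from these works. We need a version with multiplicative updates that handles arbitrary weights and probabilities and finds the whitelists, together with a reduction from $k$ channels to one. Our lower bound uses an orthogonality graph over $\mathbb F_2$. Conlon and Ferber [4] use random subsets of such graphs for Ramsey colorings. They bound the size of orthogonal sets from above, whereas we need a bound from below.

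## 2 Formal Description

### 2.1 General Problem Statement

We use the model of [5]. There is a set $V$ of $n$ links and a set $K=\{1,\dots,k\}$ of channels. In each slot, link $v$ has a random set $A_v\subseteq K$ of available channels. Its distribution is arbitrary and fixed over time, and the draws are independent across links and slots. We write $p_{v,M}=\Pr[A_v\cap M\neq\emptyset]$. By adding links that are never available we may assume $n\ge16$, and we set

$$g=\frac{\ln^2 n}{\ln\ln n}\ \ge\ \ln n .$$

A *conflict graph* consists of weights $b_u(v)\ge 0$ with $b_v(v)=0$. A transmission of $v$ succeeds if and only if $\sum_u b_u(v)\le1$, where $u$ ranges over the links transmitting on the same channel. This includes the SINR model with arbitrary gains and arbitrary fixed powers. A set of links is *feasible* if all its members succeed when exactly this set transmits. Our upper bounds for $k$ channels also hold, with the same proofs, if each channel has its own conflict graph.

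A conflict graph is *ordinary* if it arises from an undirected graph by putting weight $2$ on both directions of each edge and weight $0$ elsewhere. Its feasible sets are the independent sets.

**Definition 1 (cf. [2, 5]).** *Fix a constant $\eta\in(0,1]$ and let $C\ge1$. A conflict graph is* $C$-independent *if each feasible set $L$ contains a set $L'$ with $|L'|\ge\eta|L|$ and $\sum_{v\in L'}b_u(v)\le C$ for every $u\in V$.*

A *scheduler* maps the availabilities $A=(A_v)_{v\in V}$, possibly at random, to disjoint feasible sets $\mathcal S_\kappa(A)\subseteq\{v:\kappa\in A_v\}$, one for each channel $\kappa$. The *rate* of a link is its expected number of successful transmissions per slot. The *throughput* is the sum of all rates. We denote by $\mathrm{OPT}$ the largest throughput of a scheduler. This is the long-run value of the benchmark in [5].

### 2.2 Local Protocols and Whitelists

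**Definition 2.** *In a* local protocol, *each link $v$ either stays silent or transmits on one channel of $A_v$. Its choice may depend on its current set $A_v$, on fresh private coins, and on public information. The public information consists of the conflict graph, all distributions, shared coins, and everything that happened in earlier slots.*

This class contains the learning algorithms of [5] under any form of feedback. Our upper bounds need much less.

**Definition 3.** *A* whitelist *of link $v$ is a set $K_v\subseteq K$. The link transmits on the smallest channel in $A_v\cap K_v$ and is silent if there is none.*

A whitelist is an ordering in the sense of sleeping experts [9]. It lists the channels of $K_v$ in increasing order, then the action of staying silent, and then the remaining channels. The numbering of the channels is arbitrary.

In [5], a link receives utility $1$ for a success, $-1$ for a failure, and $0$ for silence. A sequence has *no ordering regret* if, in the long run, no link could gain utility per slot by switching to a fixed ordering.

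## 3 Approximation with Whitelists

This section proves our main result.

**Theorem 1.** *For every network and every scheduler with throughput $R$, there are whitelists with throughput $\Omega(R/g)$. Whitelists achieving this bound in expectation can be computed in polynomial time from the conflict graph, query access to the values $p_{v,M}$, and $k$ independent sample slots together with the scheduler's output on them. If the conflict graph is $C$-independent, there are whitelists with throughput $\Omega(\mathrm{OPT}/\min\{C,g\})$.*

We first treat a single channel. There we look for a set of links that contains many available links on average but generates little expected interference. We search for it with a peeling process guided by one sample schedule. If the search finds nothing large, the process yields a short description of a set that contains much of the schedule and has few available links on average. A union bound over all short descriptions then shows that the schedule itself was small. Finally, we fill the channels one after another.

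Let $a(u,v)=\min\{1,b_u(v)+b_v(u)\}$. For a vector $x\in[0,1]^V$ define

$$|x|=\sum_v x_v,\qquad d_x(v)=\sum_u a(u,v)\,x_u,\qquad F(x)=|x|-\sum_v x_v\,d_x(v).$$

Suppose each link $u$ uses a given channel independently with probability $x_u$. If an attempt of $v$ fails, the values $a(u,v)$ of the transmitting links sum to at least $1$. By Markov's inequality, an attempt of $v$ therefore fails with probability at most $d_x(v)$.

Fix a vector $\pi\in[0,1]^V$ of availability probabilities. For $T\subseteq V$, let $\pi|_T$ agree with $\pi$ on $T$ and vanish elsewhere, and let $\pi(T)=\sum_{v\in T}\pi_v$. We call $T$ *light* if $d_{\pi|_T}(v)\le\frac12$ for all $v\in T$. If the links of a light set transmit whenever they are available and all others are silent, the throughput is at least $\pi(T)/2$.

**Lemma 1.** *Given $0\le x\le\pi$, one can compute in polynomial time a light set $T$ with $\pi(T)\ge F(x)$.*

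*Proof.* The function $F$ is affine in each coordinate $x_v$, with slope $1-2d_x(v)$. We can therefore move the coordinates one by one to $0$ or $\pi_v$ without decreasing $F$. This gives a vector $\pi|_T$. As long as some $v\in T$ has negative slope, we remove it, which again does not decrease $F$. The final set is light, and $\pi(T)\ge F(\pi|_T)\ge F(x)$. □

The next lemma is the core of the proof.

**Lemma 2.** *Let $S$ contain each link $v$ independently with probability $\pi_v$. Let $L\subseteq S$ be a random feasible set that may depend on $S$ arbitrarily.*

*(a) There is a polynomial-time algorithm that, given $\pi$ and $L$, returns a light set $T$ with $\mathbb E|L|\le820\,g\cdot\mathbb E[\pi(T)]$.*

*(b) If the conflict graph is $C$-independent, there is a light set $T$ with $\mathbb E|L|\le(8C/\eta)\,\pi(T)$.*

To prove it, we use the following *peeling process* guided by a set $I\subseteq V$. Start with $x=\pi$ and repeat these steps until $x=0$.

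1. Among the links with $x_v>0$, pick one maximizing $d_x(v)$. Break ties by a fixed order.
2. If $v\in I$, call $v$ a *hit* and multiply every $x_u$ by $1-a(u,v)/8$.
3. Set $x_v=0$.

The process ends after at most $n$ iterations. Let $x^0=\pi,x^1,x^2,\dots$ be the vectors it produces.

For a set $H\subseteq V$ and an integer $w\ge1$, we define a *container* $D(H,w)$ as follows. Run the process guided by $H$, take the first vector $x$ with $|x|\le2w$, and let

$$D(H,w)=\{u: x_u\ge\pi_u/2\}.$$

Containers do not depend on $S$, and they satisfy $\pi(D(H,w))\le4w$.

**Lemma 3.** *Suppose $\sum_{u\in I}a(u,v)\le4$ for all $v\in I$. Let $w\ge 1$ be an integer such that the process guided by $I$ satisfies $F(\lambda x^i)\le w$ for all $i$ and all $\lambda\in[0,1]$. Then there is a set $H$ with $|H|\le32\,w\ln n$ and $I\subseteq H\cup D(H,w)$.*

*Proof.* Stop the process at the first vector with $|x|\le2w$, and let $H$ be the set of hits so far. Up to this point, a picked link belongs to $I$ exactly if it belongs to $H$. Hence the process guided by $H$ stops at the same vector $x$. A link $u\in I\setminus H$ has not been picked, so

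$$x_u=\pi_u\prod_{v\in H}\Big(1-\frac{a(u,v)}8\Big)\ \ge\ \pi_u\Big(1-\frac48\Big).$$

Thus $u\in D(H,w)$.

It remains to bound $|H|$. Consider an iteration that starts with $|x|>2w$, and let $\lambda=2w/|x|$. By assumption,

$$w\ \ge\ F(\lambda x)=2w-\lambda^2\sum_v x_v\,d_x(v).$$

This gives $\sum_v x_vd_x(v)\ge|x|^2/(4w)$, so the picked link satisfies $d_x(v)\ge|x|/(4w)$. A hit decreases $|x|$ by at least $d_x(v)/8$, and hence multiplies it by at most $1-1/(32w)$. If $H\neq\emptyset$, then just before the last hit we have $2<|x|\le n\,e^{-(|H|-1)/(32w)}$. Therefore $|H|\le1+32w\ln(n/2)\le32w\ln n$. □

**Lemma 4.** *With probability at least $1-1/n$, we have $|S\cap D(H,w)|<70\,wg$ for all integers $w\ge1$ and all sets $H$ with $|H|\le32\,w\ln n$.*

*Proof.* Fix $w$ and $H$, and let $s=\lceil70wg\rceil$. A union bound over the $s$-subsets of the container gives

$$\Pr\big[|S\cap D(H,w)|\ge s\big]\le\frac{(4w)^s}{s!}\le\Big(\frac{4ew}{s}\Big)^s\le g^{-s}\le(\ln n)^{-70wg}=e^{-70w\ln^2n}.$$

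For given $w$ there are at most $(n+1)^{32w\ln n}\le e^{64w\ln^2n}$ sets $H$. The total failure probability is at most $\sum_{w\ge1}e^{-6w\ln^2n}\le1/n$. □

We can now prove Lemma 2.

*Proof (of Lemma 2).* (a) If $|\pi|\le\frac12$, the algorithm returns $T=V$. This set is light, and $\pi(V)\ge\mathbb E|L|$.

Otherwise, let $I$ consist of the links $v\in L$ with $\sum_{u\in L}a(u,v)\le4$. Feasibility implies $\sum_{v\in L}\sum_{u\in L}a(u,v)\le2|L|$, so $|I|\ge|L|/2$. The algorithm runs the peeling process guided by $I$. It maximizes $F(\lambda x^i)$ over all $i$ and $\lambda\in[0,1]$, which is a quadratic problem in one variable for each $i$. It then applies Lemma 1 to the maximizer and returns the resulting set $T$.

One of the candidates is the multiple of $\pi$ with total mass $\frac12$. Hence $\pi(T)\ge\frac12-\frac14=\frac14$. The integer $w=\lceil\pi(T)\rceil$ thus satisfies $1\le w\le4\pi(T)$, and Lemma 3 applies to it. On the event of Lemma 4, which covers all $w$ and $H$ simultaneously, we get

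$$|L|\le2|I|\le2\big(|H|+|S\cap D(H,w)|\big)\le204\,wg\le816\,g\,\pi(T).$$

The complementary event contributes at most $1\le4\,\mathbb E[\pi(T)]$ to $\mathbb E|L|$. This proves (a).

(b) We use the primal solution of [5]. Let $L'\subseteq L$ be as in Definition 1, and let $x_v=\Pr[v\in L']/(4C)\le\pi_v$. Then $\sum_vb_u(v)x_v\le\frac14$ for every $u$, and so

$$\sum_vx_vd_x(v)\le2\sum_ux_u\sum_vb_u(v)x_v\le|x|/2 .$$

Thus $F(x)\ge|x|/2\ge\eta\,\mathbb E|L|/(8C)$, and Lemma 1 gives the claim. □

With several channels, a link can be used on only one of them at a time. We therefore offer each channel only those slots of a link that the earlier channels have left unused.

*Proof (of Theorem 1).* Start with empty whitelists and process the channels $\kappa=1,\dots,k$. At step $\kappa$, the current whitelists $K_v\subseteq\{1,\dots,\kappa-1\}$ define the map

$$S^\kappa(A)=\{v:\ \kappa\in A_v\text{ and }A_v\cap K_v=\emptyset\}.$$

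Draw a fresh sample $A$. Conditioned on the earlier steps, $S^\kappa(A)$ contains each link $v$ independently with probability $\pi^\kappa_v=p_{v,K_v\cup\{\kappa\}}-p_{v,K_v}$. Apply Lemma 2(a) to $\pi^\kappa$ and the feasible set $L_\kappa=\mathcal S_\kappa(A)\cap S^\kappa(A)$. This gives a light set $T_\kappa$. Add $\kappa$ to the whitelist of every link in $T_\kappa$.

Later steps add only larger channels and do not affect who transmits on $\kappa$. Under the final whitelists, each $v\in T_\kappa$ therefore transmits on $\kappa$ independently with probability $\pi_v^\kappa$, and no other link uses $\kappa$. The expected number of attempts per slot is

$$Q=\sum_\kappa\pi^\kappa(T_\kappa)=\sum_vp_{v,K_v},$$

and the throughput is at least $Q/2$.

To compare $Q$ with $R$, run the scheduler on one more independent sample $A'$. A link served on channel $\kappa$ either has an available channel on its final whitelist, or it belongs to $S^\kappa(A')$. The expected number of links of the first kind is at most $\mathbb E[Q]$. Conditioned on the steps before $\kappa$, the set $\mathcal S_\kappa(A')\cap S^\kappa(A')$ has the same distribution as $L_\kappa$. Hence

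$$R\le\mathbb E[Q]+\sum_\kappa\mathbb E|L_\kappa|\le(1+820\,g)\,\mathbb E[Q].$$

This proves the first two claims. Using Lemma 2(b) in every step instead gives $R\le(1+8C/\eta)\,Q$. Applying both bounds to an optimal scheduler proves the last claim. □

The scheduler is needed only for the computation, and in general some such help is unavoidable. If one channel is always available to all links, the problem contains maximum independent set, which is NP-hard to approximate within $n^{1-\varepsilon}$ [16].

Theorem 1 may leave some links without any service. We can avoid this by drawing the whitelists with a shared coin.

**Theorem 2.** *For every scheduler with rates $(r_v)_{v\in V}$, there is a distribution over profiles of whitelists under which every link $v$ has rate $\Omega\big(r_v\cdot\log\log n/\log^3n\big)$.*

*Proof.* Let $V_0=\{v:0<r_v<1/(2n)\}$ and $V_1=\{v:r_v\ge1/(2n)\}$. We construct one distribution for each set and use each with probability $\frac12$.

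Give each $v\in V_0$ independently the whitelist $K$ with probability $r_v/p_{v,K}\le1$. All other whitelists are empty. Then $v$ transmits with probability $r_v$, and with probability at least $\frac12$ no other link transmits. Its rate is at least $r_v/2$.

Now consider values $z_v\ge0$ on $V_1$ with maximum $z^*>0$, and let $Z=\sum_{v\in V_1}z_vr_v\ge z^*/(2n)$. Links with $z_v\le z^*/(4n^2)$ contribute at most $Z/2$ to this sum. The others split into $O(\log n)$ classes, within each of which values differ by a factor of at most $2$. One class contributes $\Omega(Z/\log n)$.

Restrict the scheduler to this class, treating the availabilities of all other links as its internal randomness and giving those links empty whitelists. Theorem 1 yields whitelists whose rates $r'_v$ satisfy $\sum_vz_vr'_v=\Omega(Z/(g\log n))$.

We apply this with $z_v=y_v/r_v$, where $y$ is any probability distribution on $V_1$. Then $Z=1$, so some profile satisfies $\sum_vy_v\,r'_v/r_v=\Omega(1/(g\log n))$. There are finitely many profiles. By the minimax theorem, some distribution over them satisfies $\mathbb E[r'_v]/r_v=\Omega(1/(g\log n))$ for all $v\in V_1$. □

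We now return to regret. In general conflict graphs, a sequence without ordering regret can lose a factor of $n-1$. An example is an always available star in which only the center transmits. On one channel, the best such sequence attains the bound of Theorem 1.

**Theorem 3.** *For one channel and an ordinary $C$-independent conflict graph, there are whitelists with throughput $\Omega(\mathrm{OPT}/\min\{C,g\})$ whose repeated use almost surely has no ordering regret.*

*Proof.* Let $\pi_v$ be the availability probability of $v$, and let $\omega_v=\min\{1,-\ln(1-\pi_v)\}$. Then $\pi_v\le\omega_v\le2\pi_v$. The potential

$$\Phi(x)=|x|\ln2-\sum_{\text{edges }\{u,v\}}x_ux_v$$

is affine in each coordinate. Its maximum over $0\le x\le\omega$ is therefore attained at a vector $\omega|_T$, where $T$ contains only links with $\pi_v>0$. We permit exactly the links in $T$ to use the channel.

The slope of $\Phi$ in coordinate $v$ is $\ln2-d_{\omega|_T}(v)$. For $v\in T$ it is nonnegative. Then every neighbor $u\in T$ has $\omega_u<1$, so $1-\pi_u=e^{-\omega_u}$. An attempt of $v$ thus succeeds with probability $e^{-d_{\omega|_T}(v)}\ge\frac12$. For $v\notin T$ with $\pi_v>0$, the slope is nonpositive. Since $1-\pi_u\le e^{-\omega_u}$ always holds, an attempt of $v$ would succeed with probability at most $\frac12$. Hence every link uses an ordering of maximum expected utility. By the law of large numbers, there is no ordering regret.

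The throughput is at least $\pi(T)/2\ge\omega(T)/4\ge\Phi(\omega|_T)/4$. Lemma 2 provides a light set $T^*$ with $\pi(T^*)=\Omega(\mathrm{OPT}/\min\{C,g\})$. The claim follows from

$$\Phi(\omega|_T)\ge\Phi(\pi|_{T^*})\ge\big(\ln2-\tfrac14\big)\,\pi(T^*). \qquad\square$$

## 4 Lower Bounds

In this section, we show that Theorems 1 and 3 are optimal up to constant factors, and that Theorem 2 is optimal up to $O(\log\log n)$. The constructions use one channel, an ordinary conflict graph, and the same availability probability for all links. They extend to any $k$ by adding channels that are never available.

**Theorem 4.** *For all sufficiently large $n$ and all $C\ge2$, there is a network of $n$ links with a $C$-independent conflict graph in which $\mathrm{OPT}=\Omega(\min\{C,g\})$ and every local protocol has throughput at most $4$.*

Both constructions are assembled from the following *block*, and they are padded to exactly $n$ links with links that are never available. The links of a block are the $4^m$ vectors $u=(u',u'')\in\mathbb F_2^m\times\mathbb F_2^m$. Two links $u,v$ are adjacent if

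$$\langle u,v\rangle:=u'\cdot v''+u''\cdot v'=1 .$$

This bilinear form is symmetric and nondegenerate, and $\langle v,v\rangle=0$ for all $v$. Each link is available with probability $2^{-m}$.

Consider any slot of a local protocol and condition on the public information. The links then transmit independently, with probabilities $x_v\le2^{-m}$. It therefore suffices to bound the expected number of successes for every such vector $x$.

**Lemma 5.** *If the links of a block transmit independently with probabilities $x_v\le2^{-m}$, the expected number of successes in the block is at most $4$.*

*Proof.* Let $X=|x|$. We may assume $X\ge2$. Define

$$f(v)=\sum_u(-1)^{\langle u,v\rangle}x_u=X-2d_x(v).$$

Parseval's identity gives $\sum_vf(v)^2=4^m\sum_ux_u^2\le2^mX$. Hence at most $4\cdot2^m/X$ links have $f(v)>X/2$. In expectation they make at most $4/X\le2$ attempts. Every other link has $d_x(v)\ge X/4$, so its attempts succeed with probability at most $e^{-X/4}$. These links contribute at most $Xe^{-X/4}\le4/e<2$. □

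The block has $2^{\Omega(m^2)}$ independent sets of size $2^m$, and each contains one available link on average. A central scheduler can pick one that happens to contain many.

**Lemma 6.** *Let $t=\lfloor m^2/(40\log_2m)\rfloor$. With probability $1-o(1)$ as $m\to\infty$, the block contains $t$ available links that are pairwise non-adjacent.*

*Proof.* For a symmetric $m\times m$ matrix $N$ over $\mathbb F_2$, let $\Lambda_N=\{(y,Ny):y\in\mathbb F_2^m\}$. By the symmetry of $N$, this set of $2^m$ links is independent. Let $Z$ count the pairs $(N,U)$ in which $U$ is a $t$-subset of $\Lambda_N$ whose links are all available. By Chebyshev's inequality, it suffices to show $\mathbb E[Z^2]/\mathbb E[Z]^2\le1+o(1)$.

Let $(N,U)$ and $(N',U')$ be drawn independently and uniformly from all pairs of a symmetric matrix and a $t$-subset of the corresponding set. Then

$$\frac{\mathbb E[Z^2]}{\mathbb E[Z]^2}=\mathbb E\big[2^{m|U\cap U'|}\big]\le\mathbb E\Big[\sum_{W\subseteq U\cap U'}2^{m|W|}\Big].$$

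Condition on $N$ and $N'$, and let $j=\dim\ker(N+N')$. Then $|\Lambda_N\cap\Lambda_{N'}|=2^j$. A fixed $s$-subset of this intersection lies in both $U$ and $U'$ with probability at most $(t/2^m)^{2s}$. The conditional expectation is therefore at most

$$\sum_{s=0}^t\frac{(t^2\,2^{j-m})^s}{s!}.$$

For $j<m/2$, this is at most $\exp(t^22^{-m/2})=1+o(1)$. For every $j$ it is at most $e\,t^{2t}\le e\,2^{m^2/10}$, because $t\le m^2$.

It remains to bound the probability that $j\ge i:=\lceil m/2\rceil$. The matrix $N+N'$ is uniform among symmetric matrices. It vanishes on a fixed $i$-dimensional subspace with probability $2^{-(im-i(i-1)/2)}$, since after a change of basis this means that its first $i$ columns are zero. The space $\mathbb F_2^m$ has at most $4\cdot2^{i(m-i)}$ subspaces of dimension $i$. Thus

$$\Pr[j\ge i]\le4\cdot2^{-i(i+1)/2}\le4\cdot2^{-m^2/8}.$$

This case contributes at most $4e\cdot2^{m^2/10-m^2/8}=o(1)$. □

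*Proof (of Theorem 4).* Take one block with $m=\lfloor\log_4n\rfloor$, so that $t=\Theta(g)$. Color its links independently and uniformly with $c=\lfloor C/2\rfloor$ colors, and join any two links of the same color. Every feasible set $L$ of the block now has at most $c$ links. Hence $\sum_{v\in L}b_u(v)\le2c\le C$ for all $u$, and the conflict graph is $C$-independent.

Additional edges cannot create successes, so Lemma 5 bounds the throughput of every local protocol by $4$.

A scheduler can take the $t$ links of Lemma 6 and keep one of each color. The expected number of colors among them is $c\,(1-(1-1/c)^t)\ge\min\{c,t\}/2$. Thus some coloring satisfies $\mathrm{OPT}\ge(1-o(1))\min\{c,t\}/2$. □

For individual rates, we arrange blocks in levels of rapidly increasing size. A central scheduler can use all levels at once, whereas a local protocol essentially has to choose one.

**Theorem 5.** *For all sufficiently large $n$, there are a network of $n$ links and a scheduler with rates $(r_v)_{v\in V}$ such that, under every local protocol, some link $v$ with $r_v>0$ has rate $O\big(r_v\cdot(\log\log n)^2/\log^3n\big)$.*

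*Proof.* Let $m$ be the largest integer with $2\cdot8^m\le n$. Set $\Delta=m^7$ and $h=\lfloor m/(7\log_2m)\rfloor$, so that $\Delta^h\le2^m$. Level $j\in\{1,\dots,h\}$ consists of $\Delta^j$ disjoint blocks, and its links have value $z_v=\Delta^{-j}$. In total there are at most $n$ links.

For all $i<j$, every link of level $i$ independently picks a uniformly random set of $m^4$ blocks of level $j$. We call these blocks its *targets* and make the link adjacent to all links in them. We need the following property.

($*$) For every level $j$ and every set $Y$ of at least $\Delta^j/m$ blocks of level $j$, fewer than $\Delta^j$ links of the levels $1,\dots,j-1$ have fewer than $m^3/2$ targets in $Y$.

In expectation, such a link has at least $m^3$ targets in $Y$. The Chernoff bound also holds for sampling without replacement [8], so the link has fewer than $m^3/2$ with probability at most $e^{-m^3/8}$. We take a union bound over $j$, over $Y$, and over the sets of $\Delta^j$ links. Property ($*$) fails with probability at most $\sum_j(2n\,e^{-m^3/8})^{\Delta^j}<1$. Fix targets for which it holds.

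The scheduler processes the levels in increasing order. In each block that is not a target of an already selected link, it selects $t$ available and pairwise non-adjacent links if they exist. The selected set is feasible. At most $2t\Delta^{j-1}$ links are selected before level $j$. They have at most $2tm^4\Delta^{j-1}\le\Delta^j/2$ targets in level $j$, and these targets are independent of the availabilities in level $j$. Lemma 6 gives

$$\sum_vz_vr_v\ge(1-o(1))\,\frac{ht}2=\Omega\Big(\frac{\log^3n}{(\log\log n)^2}\Big).$$

Now let the links transmit independently with probabilities $x_v\le2^{-m}$. We bound the expected total value of the successful links. Call a block *busy* if its probabilities sum to at least $1/m$. Call level $j$ *busy* if it has at least $\Delta^j/m$ busy blocks. By Lemma 5, a level that is not busy contributes at most $4/m+1/m$. Since $h\le m$, all such levels together contribute at most $5$.

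If there is a busy level, let $j$ be the largest one. It contributes at most $4$. To bound the levels before $j$, apply ($*$) to the busy blocks of level $j$. There are fewer than $\Delta^j\le2^m$ exceptional links, and they contribute at most $1$. Every other link of these levels has $d_x(v)\ge m^2/2$, so together they contribute at most $n\,e^{-m^2/2}\le1$.

Hence the rates $r'_v$ of any local protocol satisfy $\sum_vz_vr'_v\le11$. Comparing this with $\sum_vz_vr_v$ proves the theorem. □

Theorems 2 and 5 differ by a factor of $\log\log n$, which we have not been able to close. We also leave open whether Theorem 3 extends to several channels. There a best response must also rank the usable channels correctly, and the potential in our proof does not enforce this.
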